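\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,dsfont,enumerate,amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathds 1}
\newcommand{\ri}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Fourier Phase Retrieval for Non-convex Smooth Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

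\begin{abstract}
We consider the recovery of a bounded open set $\Omega\subset\R^d$, $d\ge2$, with smooth boundary from $|\widehat{\one_\Omega}|$. We prove that $\Omega$ is determined among \emph{all} measurable sets, up to translation and reflection, whenever the finitely many boundary points with one given normal direction satisfy an explicit condition. For $d\ge3$ it suffices that there are at least four such points and no four are coplanar. In every dimension $d\ge2$ the condition holds on an open dense subset of the non-convex smooth sets, whatever their topology.

The reason is that the entire function $\widehat{\one_\Omega}$ is then irreducible up to a polynomial factor. We derive this from a theorem showing that, for exponential sums in several variables whose frequencies are in general position, algebraic irreducibility implies analytic irreducibility. Some condition on $\Omega$ is necessary: for every $d\ge2$ we construct two non-congruent smooth domains, both diffeomorphic to a ball, with the same Fourier magnitude.
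\end{abstract}

\maketitle

\section{Introduction}

\subsection{Fourier phase retrieval}
A diffraction experiment records the modulus of a Fourier transform and loses its phase. For a homogeneous object the unknown is an indicator function $\one_\Omega$, and one asks whether $|\widehat{\one_\Omega}|$ determines the shape $\Omega$. Nearly all positive answers in the literature concern convex bodies.

Xia and Xu \cite{XX} recently studied the simplest non-convex sets, finite unions of intervals, as a model for general sets in higher dimensions. They proved uniqueness for one or two intervals and gave counterexamples for every larger number. They also gave a sufficient condition for uniqueness, based on collision-free point sets. Their counterexamples come from factoring the signed measure carried by the endpoints.

In this paper we treat smooth non-convex sets in all dimensions $d\ge2$. The endpoints are replaced by the points where $\partial\Omega$ is tangent to the hyperplanes of one parallel family. These finitely many points describe only a tiny part of $\Omega$. We show that they nevertheless control the factorizations of $\widehat{\one_\Omega}$.

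\subsection{Problem formulation}
Throughout, $d\ge2$ and $\widehat f(z)=\int_{\R^d}f(x)e^{-\ri x\cdot z}\,dx$, with the dot product extended bilinearly to $\CC^d$. If $f$ has compact support, then $\widehat f$ is entire and of exponential type. An entire function is \emph{irreducible} if it has zeros and is not a product of two entire functions that both have zeros.

Let $\cD_d$ be the class of non-empty bounded open subsets of $\R^d$ with $C^\infty$ boundary. They need not be connected. Two of them are close if one is the image of the other under a diffeomorphism that is $C^\infty$-close to the identity.

\begin{defn}
\begin{enumerate}[(i)]
\item For real $f,g\in L^1(\R^d)$ we write $f\sim g$ if $g(x)=f(\pm x+c)$ almost everywhere, for one choice of sign and some $c\in\R^d$. We put $\dist(f,g)=\inf_{\tilde g\sim g}\|f-\tilde g\|_1$.
\item A set $\Omega$ is \emph{uniquely determined} if $\one_E\sim\one_\Omega$ for every set $E$ of finite measure with $|\widehat{\one_E}|=|\widehat{\one_\Omega}|$ on $\R^d$.
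\end{enumerate}
\end{defn}

No regularity is required of the competitor $E$. We address two questions.
\begin{enumerate}[{\bf Problem 1.}]
\item Which verifiable geometric conditions ensure that a non-convex $\Omega\in\cD_d$ is uniquely determined? Do they hold for a typical $\Omega$?
\item Is it enough that $\Omega$ has few components, as it is on the line?
\end{enumerate}

\subsection{Our contribution}
For $\Omega\in\cD_d$ and $\theta\in\Sph$, let $T(\theta)$ be the set of points of $\partial\Omega$ with unit normal $\pm\theta$. We call $\theta$ \emph{regular} if the Gauss curvature $\kappa$ does not vanish on $T(\theta)$ and the heights $\theta\cdot p$, $p\in T(\theta)$, are distinct. Near a regular direction, $T(\theta)$ consists of a fixed finite number of points $p_j(\theta)$ depending smoothly on $\theta$. The regular directions form an open set of full measure. This follows from Sard's theorem and the fact that $\theta\cdot(p_j(\theta)-p_k(\theta))$ has the non-zero gradient $p_j-p_k$ at its zeros.

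A \emph{chord} of a finite set is a segment joining two of its points.

\begin{defn}\label{def:tan}
\begin{enumerate}[(i)]
\item A finite subset of $\R^d$ is \emph{admissible} if it has at least three points, no three are collinear, and the lengths of any two parallel chords have a rational ratio.
\item A finitely supported complex measure is \emph{indecomposable} if it is not a convolution of two finitely supported measures with at least two atoms each.
\item Let $\rho\in C^\infty(\R^d;\CC)$. The pair $(\Omega,\rho)$ satisfies the \emph{tangency condition} if, for some regular $\theta$, the set $T(\theta)$ is admissible, $\rho$ does not vanish on it, and every measure
\[
\sum_{p\in T(\theta)}c_p\,\delta_p\qquad\text{with}\qquad |c_p|=|\rho(p)|\,|\kappa(p)|^{-1/2}
\]
is indecomposable. If this holds with $\rho\equiv1$, we say that $\Omega$ satisfies the tangency condition.
\end{enumerate}
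\end{defn}

The first two theorems answer Problem 1.

\begin{thm}\label{thm:unique}
Let $\Omega\in\cD_d$ satisfy the tangency condition.
\begin{enumerate}[(i)]
\item If $g:\R^d\to[0,1]$ is integrable and $|\widehat g|=|\widehat{\one_\Omega}|$ on $\R^d$, then $g\sim\one_\Omega$. In particular, $\Omega$ is uniquely determined.
\item For all $R,\epsilon>0$ there is $\delta>0$ such that every measurable set $E$ of diameter at most $R$ with $\bigl\||\widehat{\one_E}|^2-|\widehat{\one_\Omega}|^2\bigr\|_2\le\delta$ satisfies $\dist(\one_E,\one_\Omega)\le\epsilon$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:generic}
Let $\theta$ be regular for $\Omega\in\cD_d$, and let $T(\theta)$ have at least three points. Assume one of the following.
\begin{enumerate}[(a)]
\item Any four or fewer points of $T(\theta)$ are affinely independent.
\item No two chords of $T(\theta)$ are parallel, and some point of $T(\theta)$ is not an affine combination of the others with rational coefficients.
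\end{enumerate}
Then $(\Omega,\rho)$ satisfies the tangency condition for every $\rho$ that does not vanish on $T(\theta)$.

Moreover, for every $d\ge2$, the sets having such a direction contain an open dense subset of the non-convex members of $\cD_d$.
\end{thm}

Theorem \ref{thm:unique} is deduced from the next result, which allows a density and so also applies to phase retrieval for functions.

\begin{thm}\label{thm:irr}
Let $(\Omega,\rho)$ satisfy the tangency condition, and let $f=\rho\one_\Omega$.
\begin{enumerate}[(i)]
\item $\widehat f=qH$, where $q$ is a polynomial and $H$ is an irreducible entire function.
\item There is a finite set $\mathcal R$ of rational functions with the following property. Let $g\in L^2(\R^d)$ have compact support and satisfy $|\widehat g|=|\widehat f|$ on $\R^d$. After translating $g$, multiplying it by a unimodular constant, and possibly replacing it by $\overline{g(-x)}$, we have $\widehat g/\widehat f\in\mathcal R$.
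\end{enumerate}
\end{thm}

\begin{rem}
The factor $q$ cannot be omitted. If $\varphi$ is a defining function of $\Omega$ and $\rho=\Delta(\varphi^2)$, then $\rho\ne0$ on $\partial\Omega$ and $z\cdot z$ divides $\widehat f$. Two tangency points would not suffice either, since the transform of a ball has infinitely many factors $z\cdot z-\lambda_k$.
\end{rem}

The link between Definition \ref{def:tan} and entire functions is the following statement. It has no analogue in one variable, where every zero can be split off as a factor.

\begin{thm}\label{thm:exp}
Let $\sum_{j=1}^Nc_j\delta_{p_j}$ be an indecomposable measure on $\R^d$ with admissible support $\{p_1,\dots,p_N\}$. Then $P(w)=\sum_jc_je^{\ri p_j\cdot w}$ is an irreducible entire function on $\CC^d$.
\end{thm}

Finally, Problem 2 has a negative answer already for one component. In the plane, the next theorem gives two smooth Jordan domains.

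\begin{thm}\label{thm:counter}
For every $d\ge2$ there are non-congruent sets $\Omega,\Omega'\in\cD_d$, with closures diffeomorphic to a closed ball, such that $|\widehat{\one_\Omega}|=|\widehat{\one_{\Omega'}}|$ on $\R^d$.
\end{thm}

We do not characterize all uniquely determined sets. In particular, convex sets have only two tangency points and are not covered. The stability in Theorem \ref{thm:unique}~(ii) comes with no rate.

\subsection{Related work}

\subsubsection{The covariogram problem}
Knowing $|\widehat{\one_\Omega}|$ amounts to knowing the covariogram $x\mapsto\operatorname{vol}(\Omega\cap(\Omega+x))$. Within the class of convex bodies, uniqueness holds for $d=2$ by Averkov and Bianchi \cite{AB} and for $d=3$ by a recent preprint of Liu, Lu, Sun and Yang \cite{LLSY}. It fails for $d\ge4$ \cite{B05}.

The work closest to ours is that of Bianchi \cite{B16}, who proved uniqueness within the class of sufficiently smooth convex bodies of positive curvature. We take from him, and from Kobayashi \cite{Kob}, the idea of following the complex zeros of $\widehat{\one_\Omega}$ along real directions. Problem 3 of \cite{B16} asks for explicit geometric conditions on a convex body under which its transform cannot be factored. Theorems \ref{thm:generic} and \ref{thm:irr} give such conditions for non-convex sets, up to polynomial factors.

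The results we know that determine non-convex sets in dimension $d\ge2$ concern radial sets \cite{Law}, or generic polygons compared with other polygons \cite{Sch,OH}. The connected planar counterexamples in \cite{GGZ,BBD} are polygons. Like these and the examples of \cite{XX}, our counterexample reflects one factor of a polynomial, as in Rosenblatt and Seymour \cite{RS}. The new point is to do so while keeping the boundary both smooth and connected.

\subsubsection{The classical Fourier phase retrieval}
For compactly supported functions, every non-trivial ambiguity comes from a factorization of $\widehat f$; see \cite{BN} and \cite[Theorem 4.6]{GKR}. Ambiguities caused by differential and difference operators are discussed in \cite{NX}. For signals on a grid the transform is a polynomial. It is generically irreducible \cite{HM}, and Eisenstein's criterion can be used to enforce this \cite{FBD}. We use that criterion in Section \ref{sec:generic}, together with Shephard's argument for polytopes with triangular faces \cite{She}.

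\subsubsection{Exponential sums}
Factorization within the ring of exponential sums goes back to Ritt \cite{Ritt}, and entire quotients of such sums in several variables are studied in \cite{BD}. Theorem \ref{thm:exp} differs in that both factors may be arbitrary entire functions. It can be read as a Bertini theorem for dense complex subgroups of a torus; for algebraic subgroups see \cite{FMZ}. To our knowledge it is new.

\subsection{Organization of the paper}
Section \ref{sec:unique} deduces Theorem \ref{thm:unique} from Theorem \ref{thm:irr}. Section \ref{sec:entire} collects facts on entire functions and proves Theorem \ref{thm:exp}. These are combined in Section \ref{sec:irr} to prove Theorem \ref{thm:irr}. Sections \ref{sec:counter} and \ref{sec:generic} prove Theorems \ref{thm:counter} and \ref{thm:generic}, and do not depend on Sections \ref{sec:unique}--\ref{sec:irr}.

\section{Proof of Theorem \ref{thm:unique}}\label{sec:unique}

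\begin{proof}[Proof of Theorem \ref{thm:unique}~(i)]
Put $F=\widehat{\one_\Omega}$, $G=\widehat g$, $K=\conv\overline\Omega$ and $h(\theta)=\max_{x\in K}\theta\cdot x$.

\textbf{Step 1: Place the support of $g$ in $K$.}
The functions $g$ and $\one_\Omega$ have the same autocorrelation. Since $g\ge0$, the difference of any two points of its support lies in $K-K$, so this support is compact. By Theorem \ref{thm:irr}~(ii), after replacing $g$ by an equivalent function we may assume that $\Phi=G/F$ is rational. It is regular at $0$, and since $g$ and $\one_\Omega$ are real,
\begin{equation}\label{eq:phi}
\Phi(z)\Phi(-z)=1.
\end{equation}
For every $\theta\in\Sph$ there is $M$ such that
\[
\int g(x)e^{\lambda\theta\cdot x}\,dx=\Phi(\ri\lambda\theta)F(\ri\lambda\theta)=O\bigl(\lambda^Me^{\lambda h(\theta)}\bigr),\qquad\lambda\to+\infty.
\]
Hence $g=0$ almost everywhere on $\{\theta\cdot x>h(\theta)\}$, and $g$ is supported in $K$.

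\textbf{Step 2: Compare $K$ with $\Omega$.}
Let $\theta$ be regular. The maximum of $\theta\cdot x$ on $K$ is attained at a single point $p\in\partial\Omega$, and $\kappa(p)\neq0$. Near $p$, the set $\overline\Omega$ is the region below a concave graph. As $\theta'$ varies near $\theta$, the maximum points of $\theta'\cdot x$ fill a neighbourhood of $p$ in $\partial\Omega$, because the Gauss map is a diffeomorphism near $p$. So $K$ lies below the tangent hyperplanes at all these points, and $K$ coincides with $\overline\Omega$ near $p$. It follows that for some $c>0$,
\[
K\cap\{\theta\cdot x\ge h(\theta)-2c\}\subset\overline\Omega.
\]

\textbf{Step 3: Prove that $\Phi\equiv1$.}
By Steps 1 and 2 and the bound $g\le1$,
\[
G(\ri\lambda\theta)\le F(\ri\lambda\theta)+Ce^{\lambda(h(\theta)-2c)},\qquad\lambda>0.
\]
Also $F(\ri\lambda\theta)\ge C^{-1}e^{\lambda(h(\theta)-c)}$. Thus $0<\Phi(\ri\lambda\theta)\le1+C^2e^{-c\lambda}$. The direction $-\theta$ is regular too, so $\Phi(-\ri\lambda\theta)$ obeys a bound of the same kind. By \eqref{eq:phi}, the rational function $\Phi(\ri\lambda\theta)-1$ of $\lambda$ decays exponentially, and hence vanishes. Therefore $G=F$ on an open subset of $\ri\R^d$, and so on $\CC^d$.
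\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}~(ii)]
Otherwise there are sets $E_k$ in a fixed ball with $\dist(\one_{E_k},\one_\Omega)>\epsilon$ and $|\widehat{\one_{E_k}}|^2\to|\widehat{\one_\Omega}|^2$ in $L^2$. Along a subsequence, $\one_{E_k}$ converges weak-$*$ in $L^\infty$ to some $g$ with $0\le g\le1$. The Fourier transforms converge pointwise, so $|\widehat g|=|\widehat{\one_\Omega}|$. By (i), $g\sim\one_\Omega$. In particular $g^2=g$, and
\[
\|\one_{E_k}-g\|_1=\int g+\int(1-2g)\one_{E_k}\longrightarrow2\int(g-g^2)=0,
\]
a contradiction.
\end{proof}

\section{Entire functions and exponential sums}\label{sec:entire}

We write $Z(F)$ for the zero set of $F$ and $\dv F$ for its divisor. A \emph{hypersurface} is a closed analytic set of pure codimension one, called a \emph{curve} in dimension two. \emph{Components} of analytic sets are irreducible components. A function is \emph{reduced} if all multiplicities in its divisor equal one. Every effective divisor on $\CC^d$ is the divisor of an entire function. Hence $F$ is irreducible exactly when it is reduced and $Z(F)$ has one component. See \cite{Chi} for background.

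\subsection{Zero sets of entire functions}
An entire function $V$ has \emph{order at most one} if $\log|V(z)|\le C_\epsilon(1+|z|)^{1+\epsilon}$ for every $\epsilon>0$. We need the following case of the theorem of Lelong and Stoll on canonical functions, which is also used in \cite{LLSY}.

\begin{thm}[{\cite[Chapter 3]{LG}}]\label{thm:LS}
Let $F\not\equiv0$ be entire and of exponential type, and let $D$ be a divisor with $0\le D\le\dv F$. Then $D=\dv V$ for an entire function $V$ of order at most one.
\end{thm}

The next four lemmas are of a classical kind, and we include proofs of the forms we need. The last two adapt arguments of Rudin \cite{Rud} and Lindel\"of.

\begin{lem}\label{lem:limit}
Let $U_k,V_k$ be entire, and let $U_kV_k\to F\not\equiv0$ locally uniformly. After passing to a subsequence, there is a factorization $F=UV$ into entire functions such that $Z(U)$ is both the set of limits and the set of cluster points of sequences $z_k\in Z(U_k)$, and likewise for $V$.
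\end{lem}

\begin{proof}
Cover $\CC^d$ by countably many polydiscs $\Delta'\times\Delta$, each in suitable linear coordinates, with $F\ne0$ on $\overline{\Delta'}\times\partial\Delta$. On each of them the Weierstrass polynomials of $U_k$ and $V_k$ are defined for large $k$. They have bounded degrees and coefficients, and their product tends to the Weierstrass polynomial of $F$. By Montel's theorem and a diagonal argument they converge along a subsequence, and so do their roots. The limiting divisors agree on overlaps, being the weak limits of $\dv U_k$ and $\dv V_k$. They add up to $\dv F$.
\end{proof}

\begin{lem}\label{lem:half}
Let $V$ have order at most one on $\CC^2$ and no zeros in $\{\re w_1>C\}$. Then $Z(V)$ is a union of lines $w_1=\mathrm{const}$.
\end{lem}

\begin{proof}
For $\re w_1>C$, the function $V(w_1,\cdot)$ is the exponential of an affine function. Thus $V\partial_2^2V=(\partial_2V)^2$ there, and hence everywhere. This identity prevents $V(w_1,\cdot)$ from having an isolated zero.
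\end{proof}

\begin{lem}\label{lem:alg}
Let $V$ have order at most one on $\CC^d$, with $V(0)\neq0$. Suppose that $\zeta\mapsto V(\zeta\theta)$ has finitely many zeros for every $\theta$ in a non-empty open subset of $\Sph$. Then $\dv V$ is the divisor of a polynomial.
\end{lem}

\begin{proof}
Near $0$ write $\log(V/V(0))=-\sum_{m\ge1}s_m/m$, where $s_m$ is a homogeneous polynomial of degree $m$. For some $k$, the directions $\theta$ with at most $k$ zeros $\zeta_l$ form a set of positive outer measure. For these directions Hadamard's theorem gives $s_m(\theta)=\sum_l\zeta_l^{-m}$ for $m\ge2$. So the Hankel matrix $(s_{i+j}(\theta))_{i,j\ge1}$ has rank at most $k$. Its minors are homogeneous polynomials, so the rank is at most $k$ at every $z\in\CC^d$. By Kronecker's criterion, the logarithmic derivative of $\zeta\mapsto V(\zeta z)$ is rational with at most $k$ poles. Hence every complex line through $0$ meets $Z(V)$ in at most $k$ points.

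Choose such a line with the largest number of distinct intersection points, and linear coordinates $(z',z_d)$ in which it is the $z_d$-axis. By Hurwitz's theorem, every nearby line through $0$ meets $Z(V)$ near each of these points. By maximality it meets $Z(V)$ nowhere else. Therefore $|z_d|\le C(1+|z'|)$ on $Z(V)$. By the argument principle, $V(z',\cdot)$ has a constant finite number of zeros. Their elementary symmetric functions are entire in $z'$ and of polynomial growth, so they are polynomials.
\end{proof}

\begin{lem}\label{lem:lind}
Let $F$ be of exponential type with $F(0)\ne0$, and let $V$ have order at most one with $\dv V\le\dv F$. There are vectors $a_R\in\CC^d$ such that, for every $\theta\in\Sph$,
\[
\sum_{V(\zeta\theta)=0,\ |\zeta|<R}\frac1\zeta=a_R\cdot\theta+O(1),\qquad R\to\infty,
\]
where zeros are counted with multiplicity.
\end{lem}

\begin{proof}
Normalize $V(0)=1$. For $R\ge1$, let $u_R$ be the Poisson integral of $\log|V|$ in the ball $B_R\subset\CC^d$. Then $\log|V|\le u_R\le u_{2R}$ in $B_R$. Since $\log|F/V|$ is subharmonic, $0\le u_R(0)\le CR$. The non-negative harmonic function $u_{2R}-u_R$ therefore has second derivatives $O(1/R)$ on $B_{R/2}$. Similarly, the bound $u_R\le CR^{3/2}$ shows that $u_R$ has second derivatives $O(R^{-1/2})$ there. Telescoping over the radii $2^kR$ improves the last bound to $O(1/R)$. Taylor's formula for $u_{2R}$ now gives $b_R\in\CC^d$ with
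\[
\log|V(z)|\le\re(b_R\cdot z)+CR,\qquad|z|\le R.
\]
Put $\varphi(\zeta)=V(\zeta\theta)e^{-\zeta b_R\cdot\theta}$. On $|\zeta|=R$, the function $\log|\varphi|$ is at most $CR$ and has non-negative mean. So its absolute value has mean $O(R)$. Differentiating the Poisson--Jensen formula at $0$ gives
\[
\varphi'(0)=\frac1{\pi R}\int_0^{2\pi}e^{-\ri t}\log|\varphi(Re^{\ri t})|\,dt-\sum_{\varphi(\zeta)=0,\ |\zeta|<R}\Bigl(\frac1\zeta-\frac{\bar\zeta}{R^2}\Bigr).
\]
The sum has $O(R)$ terms, so the lemma holds with $a_R=b_R-\nabla V(0)$.
\end{proof}

\subsection{Irreducibility of exponential sums}
We first show that zeros of exponential sums move in a uniformly continuous way.

\begin{lem}\label{lem:move}
Given distinct real numbers $\lambda_1,\dots,\lambda_N$ and $\epsilon>0$, there is $\eta>0$ with the following property. Let $B\subset\CC^k$ be a ball, and let $c_j$ be zero-free holomorphic functions on $B$ with $|c_j(s)/c_j(s')-1|\le\eta$ for all $s,s'\in B$. Let $\Delta$ be a disc with centre $\zeta_0$ and radius $\epsilon$. Let $D$ be a hypersurface in $\Delta\times B$ on which $\sum_jc_j(s)e^{\ri\lambda_j\zeta}$ vanishes. If $D$ contains a point $(\zeta_0,s_0)$, then it meets $\Delta\times\{s\}$ for every $s\in B$.

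In particular, let $Q(w)=\sum_jb_je^{\ri p_j\cdot w}\not\equiv0$ with $p_j\in\R^d$, and let $u\in\R^d$ make the numbers $p_j\cdot u$ distinct. Then every component of $Z(Q)$ meets every complex line parallel to $u$.
\end{lem}

\begin{proof}
For each unit vector $a\in\CC^N$ there is $r\in(0,\epsilon)$ such that $\sum_ja_je^{\ri\lambda_j\zeta}\neq0$ for $|\zeta|=r$. The same $r$ works in a neighbourhood of $a$. By compactness of the unit sphere, there is $\eta>0$ such that for each unit vector $a$ one radius works on the closed $\eta$-ball about $a$.

Take $a$ proportional to $(c_j(s_0)e^{\ri\lambda_j\zeta_0})_j$. Then $D$ misses $\{|\zeta-\zeta_0|=r\}\times B$. The part of $D$ inside this circle has dimension $k$ and projects properly to $B$ with finite fibres. So it projects onto $B$. The last assertion follows by moving the line through a chain of small balls.
\end{proof}

\begin{lem}\label{lem:tent}
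Let $Q(w)=\sum_jb_je^{\ri p_j\cdot w}\not\equiv0$ on $\CC^2$, where no three of the points $p_j\in\R^2$ are collinear. Then $Q$ is reduced. Moreover, there is $C$ such that any component of $Z(Q)$ through a point $w$ contains a point $w'$ with $|\im w'|\le C$ and $|\re w'-\re w|\le C$.
\end{lem}

\begin{proof}
Discard the terms with $b_j=0$. All constants below depend only on $Q$. Let $Q(w)=0$ with $y=\im w$ large, and number the points so that $p_1\cdot y\le p_2\cdot y\le\cdots$. Since no three are collinear, there is $c>0$ with $(p_l-p_1)\cdot y\ge2c|y|$ for $l\ge3$.

Put $p=p_2-p_1$. The first term of $Q(w)$ is cancelled by the others, so $p\cdot y=O(1)$. Hence $w=w_0+\ri sv$, where $v\perp p$ is a real unit vector, $s>0$ is large and $\im w_0=O(1)$. Also $(p_l-p_1)\cdot v\ge c$ for $l\geq3$. At the point $w_0+\ri\sigma v+\zeta p/|p|^2$, with $\sigma\ge0$ and $|\zeta|\le1$, the quotient of $Q$ by its first term is
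\[
1+\beta e^{\ri\zeta}+O(e^{-c\sigma}),\qquad\beta=(b_2/b_1)e^{\ri p\cdot w_0}.
\]
Taking $\sigma=s$ and $\zeta=0$ gives $\beta=-1+O(e^{-cs})$. By Rouch\'e's theorem there is a constant $\sigma_0$ such that, for $\sigma_0\le\sigma\le s$, the quotient has exactly one zero in $|\zeta|<1$, and this zero is simple. These zeros form a path in $Z(Q)$ on which $\nabla Q\ne0$. It joins $w$ to a point $w'$ as required.

By Lemma \ref{lem:move}, every component has points with arbitrarily large imaginary part. At such points $\nabla Q\ne0$, so $Q$ is reduced.
\end{proof}

To prove Theorem \ref{thm:exp}, we view $Z(P)$ as a plane section of an irreducible periodic hypersurface. We show that a factorization of $P$ passes to all real translates of the plane, whereas a generic translate has an irreducible section.

\begin{proof}[Proof of Theorem \ref{thm:exp}]
The function $P$ has zeros by Hadamard's theorem. Suppose that $P=UV$, where both factors have zeros.

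\textbf{Step 1: Pass to a periodic function, and reduce to $d=2$.}
Translate so that $p_1=0$. Let $\gamma_1,\dots,\gamma_n$ be a basis of the group $\Gamma$ generated by the $p_j$, and let $m_j\in\Z^n$ be the coordinate vector of $p_j$. Put
\[
L(X)=\sum_jc_jX^{m_j},\qquad\Psi(a)=\sum_jc_je^{\ri m_j\cdot a}\quad(a\in\CC^n).
\]
For every $k\ge1$ the Laurent polynomial $L(X_1^k,\dots,X_n^k)$ is irreducible. Otherwise, substituting $\delta_{\gamma_l/k}$ for $X_l$ would decompose the given measure. So $Z(\Psi)/2\pi k\Z^n$ is irreducible, which means that $2\pi k\Z^n$ acts transitively on the components of $Z(\Psi)$. The set of these components is therefore a divisible quotient group of $\Z^n$, hence a single point. Thus $Z(\Psi)$ is irreducible.

A generic linear map $\Lambda:\R^d\to\R^2$ is injective on $\Gamma$ and keeps non-parallel chords non-parallel. The points $\Lambda p_j$ then form an admissible set and lead to the same $L$ and $\Psi$. By Lemma \ref{lem:move}, both $U$ and $V$ have zeros on the plane $\Lambda^{T}\CC^2$. Restricting to this plane, we may assume $d=2$.

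Define $A:\CC^2\to\CC^n$ by $Aw=(\gamma_l\cdot w)_l$. This map is injective and $P=\Psi\circ A$. The $\gamma_l$ are linearly independent over $\Q$, so $A\R^2+2\pi\Z^n$ is dense in $\R^n$ by Kronecker's theorem. Write $P_a(w)=\Psi(a+Aw)$. Every $P_a$ is reduced, by Lemma \ref{lem:tent}.

\textbf{Step 2: No $P_a$ vanishes on a line $\nu\cdot w=\mathrm{const}$ with $\nu\in\R^2\setminus\{0\}$.}
Suppose that $P_a(w_0+\zeta v)=0$ for all $\zeta$, where $v\ne0$ is real. Group the terms according to the value of $p_j\cdot v$. Each group sums to zero at $w_0$, so it has at least two members. By admissibility it has exactly two, and the resulting parallel chords have rational ratios. The corresponding differences $m_j-m_k$ are thus integer multiples of one vector $m\in\Z^n$. Each of the binomials $c_jX^{m_j}+c_kX^{m_k}$ is then divisible by $X^m-e^{\ri m\cdot(a+Aw_0)}$, and so is $L$. This is impossible, because $L$ is irreducible and has at least three terms.

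\textbf{Step 3: $P_a$ is reducible for every $a\in\R^n$.}
Let $C$ be the constant of Lemma \ref{lem:tent} for $P$, and put
\[
Y=\{\re w:\ U(w)=0,\ |\im w|\le C\}.
\]
This set is closed and non-empty, and $\re Z(U)$ lies within distance $C$ of it. We claim that $\dist(\cdot,Y)$ is bounded on $\R^2$.

If not, take $x_k$ with $r_k=\dist(x_k,Y)\to\infty$, and let $y_k\in Y$ be nearest to $x_k$. Along a subsequence, $(x_k-y_k)/r_k\to\nu$ and $P(y_k+\cdot)\to P_a$ for some real $a$. Apply Lemma \ref{lem:limit} to $U(y_k+\cdot)$ and $V(y_k+\cdot)$. The limit of the sets $Z(U)-y_k$ is a non-empty curve in $Z(P_a)$. It avoids $\{\re\nu\cdot w>C\}$, since $\re Z(U)$ avoids the disc of radius $r_k-C$ about $x_k$. By Theorem \ref{thm:LS} and Lemma \ref{lem:half}, it contains a line $\nu\cdot w=\mathrm{const}$. This contradicts Step 2 and proves the claim.

The same argument applies to $V$. So both $U$ and $V$ have zeros within a fixed distance of every point of $\R^2$. Given $a\in\R^n$, choose $x_k\in\R^2$ with $Ax_k\to a$ modulo $2\pi\Z^n$. Then $P(x_k+\cdot)\to P_a$, and Lemma \ref{lem:limit} shows that $P_a$ is reducible.

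\textbf{Step 4: Extend curves in a generic section locally.}
Let $S$ be the complexification of a complement of $A\R^2$ in $\R^n$. From now on write $\Psi(w,s)=P_s(w)$ for $(w,s)\in\CC^2\times S$. If $S=\{0\}$, Step 1 already gives a contradiction, so assume $S\ne\{0\}$. Choose real coordinates in the plane in which the second coordinates of the $p_j$ are distinct.

A \emph{box} is a product $\Delta_1\times\Delta_2\times\Sigma$ of two discs and a ball in $S$ such that
\[
\Psi\ne0\ \text{ on }\overline{\Delta_1}\times\partial\Delta_2\times\Sigma,\qquad(\Psi,\partial_{w_2}\Psi)\ne(0,0)\ \text{ on }\partial\Delta_1\times\overline{\Delta_2}\times\Sigma.
\]
Boxes of a uniform size exist around every point. To see this, let $b\in\CC^N$ be a unit vector and $Q_b(w)=\sum_jb_je^{\ri p_j\cdot w}$. Choose $\Delta_2$ centred at $0$ with $Q_b(0,\cdot)\ne0$ on its boundary. Since $Q_b$ is reduced, the discriminant of its Weierstrass polynomial in $\Delta_2$ is not identically zero. Choose a small disc $\Delta_1$ centred at $0$ whose boundary avoids the zeros of this discriminant. Then $Q_{b'}$ satisfies the two conditions above on $\Delta_1\times\Delta_2$ for all $b'$ near $b$.

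Now $\Psi(w+\cdot,s+s')$ is a constant multiple of $Q_{b'}$, where $b'_j=b_je^{\ri m_j\cdot s'}$ and the unit vector $b$ depends on $(w,s)$. By compactness of the unit sphere, there is $\delta>0$ such that every set $B(w,2\delta)\times B(s,2\delta)$ lies in a box. We fix countably many boxes such that every set $B(w,\delta)\times B(s,\delta)$ lies in one of them.

Consider one of these boxes, and let $\omega$ be the Weierstrass polynomial of $\Psi$ in $w_2$. Over $\partial\Delta_1\times\Sigma$ its roots are simple and form a finite covering space. Since $\Sigma$ is a ball, each connected piece of this covering remains connected over every circle $\partial\Delta_1\times\{s\}$. For a union $I$ of connected pieces, let $\omega_I$ be the monic polynomial with the roots in $I$. Let $\Sigma_I$ be the set of $s$ for which the coefficients of $\omega_I$ extend holomorphically from $\partial\Delta_1$ to $\Delta_1$. It is defined by the vanishing of the negative Fourier coefficients, which are holomorphic in $s$. So $\Sigma_I$ is an analytic subset of $\Sigma$.

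If $\Sigma_I=\Sigma$, the Cauchy integral extends $\omega_I$ holomorphically over $\Delta_1\times\Sigma$. The extension divides $\omega$, since the remainder vanishes over $\partial\Delta_1$.

Call $s$ \emph{generic} if it lies in none of the sets $\Sigma_I\ne\Sigma$, for any of the fixed boxes. We have excluded countably many proper analytic subsets. So generic points are dense in $S$, and real generic points exist.

Any curve in $Z(P_s)\cap(\Delta_1\times\Delta_2)$ is the zero set of a monic polynomial over $\Delta_1$ whose boundary value is some $\omega_I$. Then $s\in\Sigma_I$. If $s$ is generic, it follows that $\Sigma_I=\Sigma$. Hence, \emph{for generic $s$, every such curve is the section at $s$ of a hypersurface of the box contained in $Z(\Psi)$.}

\textbf{Step 5: Glue the local extensions.}
Choose $\delta'\in(0,\delta/2)$ so small that Lemma \ref{lem:move}, with $\epsilon=\delta/2$, applies to $\Psi$ as a function of $w_2$ when $w_1$ is fixed and $s$ ranges over any ball of radius $\delta'$. Call a ball in $S$ \emph{small} if its radius is at most $\delta'$.

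Fix a small ball $\Sigma$, a generic $s_0\in\Sigma$ and a curve $D\subset Z(P_{s_0})$ in $\CC^2$. For each $w$, Step 4 gives a hypersurface $D_w\subset Z(\Psi)$ in $B(w,\delta)\times\Sigma$ whose section at $s_0$ is $D\cap B(w,\delta)$. We claim that $D_w$ and $D_{w'}$ agree over $B(w,\delta/2)\cap B(w',\delta/2)$.

Let $(v,s)\in D_w$ with $v$ in this intersection. Let $W$ be a component of $D_w\cap(B(v,\delta/2)\times\Sigma)$ through $(v,s)$. By Lemma \ref{lem:move}, applied to $W\cap\{w_1=v_1\}$, the section of $W$ at $s_0$ is a non-empty curve. This curve lies in $D$, hence in $D_{w'}$. If $W\not\subset D_{w'}$, two different local components of $Z(\Psi)$ share a curve in the section at $s_0$. This is impossible because $P_{s_0}$ is reduced. So $(v,s)\in D_{w'}$, and the claim follows by symmetry.

Thus $D$ is the section at $s_0$ of a hypersurface in $\CC^2\times\Sigma$ contained in $Z(\Psi)$.

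\textbf{Step 6: Generic sections are irreducible.}
For a small ball $\Sigma$, let $\mathcal C(\Sigma)$ be the set of components of $Z(\Psi)\cap(\CC^2\times\Sigma)$. Let $s_0\in\Sigma$ be generic. Each component of $Z(P_{s_0})$ lies in exactly one member of $\mathcal C(\Sigma)$, because $P_{s_0}$ is reduced. Each member contains at least one such component by Lemma \ref{lem:move}, and at most one by Step 5. So $\mathcal C(\Sigma)$ is in bijection with the set of components of $Z(P_{s_0})$.

For small balls $\Sigma'\subset\Sigma$, choosing $s_0\in\Sigma'$ shows that restriction is a bijection from $\mathcal C(\Sigma)$ to $\mathcal C(\Sigma')$. The sets $\mathcal C(\Sigma)$ therefore define a covering space of $S$. It is trivial because $S$ is simply connected. Each sheet defines a hypersurface in $\CC^n$ contained in $Z(\Psi)$, and different sheets define different hypersurfaces. Since $Z(\Psi)$ is irreducible, there is only one sheet.

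Hence $P_s$ is irreducible for every generic $s$. For a real generic $s$ this contradicts Step 3.
\end{proof}

\section{Proof of Theorem \ref{thm:irr}}\label{sec:irr}

Put $F=\widehat f$. Multiplying $\rho$, and in part (ii) also $g$, by a character $e^{-\ri\xi\cdot x}$, we may assume $F(0)\ne0$. Let $\theta_0$ be the direction given by the tangency condition, and let $h(\theta)=\max_{x\in\overline\Omega}\theta\cdot x$.

\begin{proof}[Proof of Theorem \ref{thm:irr}~(i)]
\textbf{Step 1: Asymptotics of $F$.}
The estimates in this step are uniform for $\theta$ near $\theta_0$. Let $\nu$ be the outer unit normal. Repeated integration by parts in the direction $\theta$ gives, for every $M$,
\begin{align*}
F(z)={}&-\sum_{l=0}^{M-1}(\ri z\cdot\theta)^{-l-1}\int_{\partial\Omega}(\theta\cdot\nu)\,\partial_\theta^l\rho\;e^{-\ri z\cdot x}\,d\sigma\\
&+(\ri z\cdot\theta)^{-M}\int_\Omega\partial_\theta^M\rho\;e^{-\ri z\cdot x}\,dx.
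\end{align*}
The critical points of $\theta\cdot x$ on $\partial\Omega$ are the $p_j(\theta)$, with Hessian determinants $\pm\kappa(p_j(\theta))$. Stationary phase \cite[Section 7.7]{Hor} yields
\begin{equation}\label{eq:sp}
r^{(d+1)/2}F(r\theta+w)=\sum_jc_j(\theta)e^{-\ri(r\theta+w)\cdot p_j(\theta)}+O(1/r),\qquad r\to+\infty,
\end{equation}
locally uniformly in $w\in\CC^d$. Here $|c_j|=(2\pi)^{(d-1)/2}|\rho(p_j)|\,|\kappa(p_j)|^{-1/2}$.

Let $p_1(\theta)$ be the point of height $h(\theta)$. There is $c>0$ such that, for $\im\zeta\ge0$ and $|\zeta|\ge1$,
\begin{equation}\label{eq:top}
|\zeta|^{(d+1)/2}\bigl|e^{\ri\zeta h(\theta)}F(\zeta\theta)\bigr|=|c_1(\theta)|+O\bigl(|\zeta|^{-1}+e^{-c\im\zeta}\bigr).
\end{equation}
To see this, split each boundary integral with a cutoff near $p_1$. In Morse coordinates the part near $p_1$ has the form
\[
\int_{\R^{d-1}}e^{\ri\zeta|y|^2}\chi(y)\,dy=(\ri\pi/\zeta)^{(d-1)/2}\bigl(\chi(0)+O(1/|\zeta|)\bigr),
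\]
uniformly for $\im\zeta\ge0$ \cite[Lemma 7.7.3]{Hor}. The other part is supported in a set $\{\theta\cdot x\le h(\theta)-2c\}$. There we absorb $e^{(\theta\cdot x-h(\theta))\im\zeta}$ into the amplitude and apply stationary phase in $\re\zeta$. This gives the bound
\[
C(1+|\re\zeta|)^{-(d-1)/2}(1+\im\zeta)^Ce^{-2c\im\zeta}=O\bigl(|\zeta|^{-(d-1)/2}e^{-c\im\zeta}\bigr),
\]
and \eqref{eq:top} follows.

The same estimates hold near $-\theta_0$. Consequently there is $\tau$ such that, for $\theta$ near $\theta_0$, all zeros of $\zeta\mapsto F(\zeta\theta)$ satisfy $|\im\zeta|\le\tau$.

\textbf{Step 2: The distant zeros near the ray $\R_+\theta_0$ lie on one component.}
Let $\mathcal P$ be the compact family of sums $\sum_ja_je^{-\ri p_j(\theta_0)\cdot w}$ with $|a_j|=|c_j(\theta_0)|$. By the tangency condition and Theorem \ref{thm:exp}, all its members are irreducible. By compactness and Hurwitz's theorem, there is $R_0>\tau+1$ such that each of them has a zero in $|w|<R_0-1$.

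We claim that the following holds for real $x$ with $|x|$ large and $x/|x|$ close to $\theta_0$. The function $F$ has a zero in the complex ball $B(x,R_0-1)$, only one component of $Z(F)$ meets $B(x,R_0)$, and this component has multiplicity one.

Otherwise the claim fails along a sequence with $|x_k|\to\infty$ and $x_k/|x_k|\to\theta_0$. By \eqref{eq:sp}, a subsequence of $|x_k|^{(d+1)/2}F(x_k+\cdot)$ converges to some $P\in\mathcal P$. Hurwitz's theorem gives the required zero for large $k$. So $F=U_kV_k$, where both factors have zeros in $B(x_k,R_0)$. By Lemma \ref{lem:limit}, $P$ is reducible, a contradiction.

Two points $x$ as in the claim at distance less than $1$ give the same component. A truncated circular cone is connected, so one component $Z_+$ serves for all $x$ in such a cone about $\theta_0$. Since $T(-\theta_0)=T(\theta_0)$, the same argument gives a component $Z_-$ for $-\theta_0$.

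Together with Step 1, this yields a small open cap $\Theta\subset\Sph$ about $\theta_0$ with the following property. For $\theta\in\Theta$ and all but finitely many zeros $\zeta$ of $F(\zeta\theta)$, the divisor of $F$ near $\zeta\theta$ is $Z_+$ if $\re\zeta>0$, and $Z_-$ if $\re\zeta<0$.

\textbf{Step 3: Prove that $Z_+=Z_-$.}
Let $\theta\in\Theta$, and let $b(\theta)=h(\theta)+h(-\theta)$ be the width of $\Omega$. The function $F(\zeta\theta)$ is of exponential type and bounded for real $\zeta$. By \eqref{eq:top} and its analogue for $-\theta$, its indicator diagram is a segment of length $b(\theta)$. The Cartwright--Levinson theorem \cite[Lecture 17]{Lev} then states that it has
\begin{equation}\label{eq:count}
\frac{b(\theta)}{2\pi}R+o(R)
\end{equation}
zeros with $|\zeta|<R$ and $\re\zeta>0$.

Suppose that $Z_+\ne Z_-$. By Theorem \ref{thm:LS}, choose $V$ of order at most one with divisor $Z_+$. With finitely many exceptions, the zeros of $V(\zeta\theta)$ are those of $F(\zeta\theta)$ with $\re\zeta>0$. They lie in a horizontal strip, so \eqref{eq:count} gives
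\[
\sum_{V(\zeta\theta)=0,\ |\zeta|<R}\frac1\zeta=\frac{b(\theta)}{2\pi}\log R+o(\log R).
\]
By Lemma \ref{lem:lind}, $b$ is a pointwise limit of linear forms on $\Theta$. So it is linear on the cone over $\Theta$. As $h(\theta)$ and $h(-\theta)$ are both convex, $h$ is linear on that cone too. Then the boundary point $p_1=\nabla h$ has every $\theta\in\Theta$ as a normal, which contradicts smoothness.

Write $Z=Z_+=Z_-$.

\textbf{Step 4: The remaining factor is a polynomial.}
Choose $V$ of order at most one with divisor $\dv F-Z$. By Step 2, $V(\zeta\theta)$ has finitely many zeros for every $\theta\in\Theta$. Lemma \ref{lem:alg} gives a polynomial $q$ with $\dv q=\dv F-Z$. The entire function $H=F/q$ has divisor $Z$, so it is irreducible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:irr}~(ii)]
Put $G=\widehat g$ and $G^*(z)=\overline{G(\bar z)}$, which is the transform of $\overline{g(-x)}$. From $GG^*=FF^*$ we obtain
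\[
\dv G+\dv G^*=Z+\overline Z+\dv(qq^*),
\]
where $\overline Z$ is the complex conjugate of $Z$. So $G$ or $G^*$ vanishes on $Z$, and we may assume that $G$ does. Then $G^*$ vanishes on $\overline Z$, and $0\le\dv G-Z\le\dv(qq^*)$. Components of an algebraic hypersurface are algebraic. Hence $\dv G-Z=\dv q_1$ for a polynomial $q_1$ dividing $qq^*$. Up to constant factors there are finitely many such $q_1$.

We now have $qG=e^\psi q_1F$ with $\psi$ entire. Both $qG$ and $q_1F$ are of exponential type and non-zero at $0$. By Hadamard's theorem, $\psi$ is affine on every complex line through $0$, so it is affine. On $\R^d$ we have $e^{\re\psi}|q_1|=|q|$, which forces $\re\psi$ to be constant there, with a value determined by $q_1$. The factor $e^{\ri\im\psi}$ on $\R^d$ is removed by a translation of $g$ and a unimodular constant.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}\label{sec:counter}

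We construct two planar trees and thicken them. The positions of the vertices, and of each kind of edge, are encoded by multiples of one polynomial.

\begin{proof}[Proof of Theorem \ref{thm:counter}]
\textbf{Step 1: The polynomials.}
Let
\begin{align*}
R(z)&=1-z+z^3-z^4+z^6-z^8+z^9,\\
\widetilde R(z)=z^9R(1/z)&=1-z+z^3-z^5+z^6-z^8+z^9.
\end{align*}
Then $|R|=|\widetilde R|$ on the unit circle. The series $R/(1-z)$ and $\widetilde R/(1-z)$ are the sums of $z^k$ over
\[
k\in\{0,3,6,7\}\cup\{9,10,\dots\}\qquad\text{and}\qquad k\in\{0,3,4,6,7\}\cup\{9,10,\dots\},
\]
respectively. Write $[n]=(1-z^n)/(1-z)$, and put
\[
W_0=[25],\qquad W_1=z^6[12],\qquad W_2=(1+z^{16})[3],\qquad W_3=z^3W_2.
\]
Multiplying out gives $RW_i=\sum_{k\in A_i}z^k$ and $\widetilde RW_i=\sum_{k\in A_i'}z^k$, where
\begin{align*}
A_0&=\{0,3,6,7\}\cup\{9,\dots,24\}\cup\{26,27,29,30,33\},\\
A_1&=\{6,9,12,13,15,16,17,19,20,22,23,26\},\\
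A_2&=\{0,7,11,16,23,27\},\qquad A_3=A_2+3,\\[4pt]
A_0'&=\{0,3,4,6,7\}\cup\{9,\dots,24\}\cup\{26,27,30,33\},\\
A_1'&=\{6,9,10,12,13,15,16,17,19,20,23,26\},\\
A_2'&=\{0,4,11,16,20,27\},\qquad A_3'=A_2'+3.
\end{align*}

\textbf{Step 2: The trees.}
Form a graph with vertex set $A_0$ by joining $k$ to $k+1$ for $k\in A_1$, and $k$ to $k+3$ for $k\in A_2\cup A_3$. The short edges group the vertices into the runs
\[
0\mid3\mid6,7\mid9,10\mid11\mid12\text{--}14\mid15\text{--}18\mid19\text{--}21\mid22\text{--}24\mid26,27\mid29\mid30\mid33.
\]
The long edges form the paths
\[
(0,3,6),\ (7,10,13),\ (11,14,17),\ (16,19,22),\ (23,26,29),\ (27,30,33),
\]
which connect all the runs. For the primed sets the runs are
\[
0\mid3\mid4\mid6,7\mid9\text{--}11\mid12\text{--}14\mid15\text{--}18\mid19\text{--}21\mid22\mid23,24\mid26,27\mid30\mid33,
\]
and they are connected by the paths
\[
(0,3,6),\ (4,7,10),\ (11,14,17),\ (16,19,22),\ (20,23,26),\ (27,30,33).
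\]
Both graphs are connected and have $25$ vertices and $24$ edges, so both are trees.

\textbf{Step 3: The domains.}
We use three smooth arcs in the $(x_1,x_2)$-plane of $\R^d$. Let $\gamma_1$ be the segment from $0$ to $e_1$. Let $\gamma_2$ and $\gamma_3$ be convex arches from $0$ to $3e_1$, symmetric about $x_1=3/2$ and vertical in the region $|x_2|\le1/2$. The arch $\gamma_2$ lies above the $x_1$-axis and has height $2$. The arch $\gamma_3$ lies below it and has depth $1$.

Let $N_0$ be the open ball of radius $1/4$ about $0$. For $i=1,2,3$, let $N_i$ be the part of a very thin tube about $\gamma_i$ lying outside the balls of radius $1/4$ at its two ends. Flare the tube near these balls so that its union with them is an open set with $C^\infty$ boundary. Define
\[
\Omega=\bigcup_{i=0}^3\ \bigcup_{k\in A_i}(N_i+ke_1),\qquad\Omega'=\bigcup_{i=0}^3\ \bigcup_{k\in A'_i}(N_i+ke_1).
\]
Distinct elements of each of $A_2,A_3,A_2',A_3'$ differ by at least $4$, so arches on the same side of the axis do not meet. The tubes at one ball are attached near distinct points among $\pm e_1/4,\pm e_2/4$, relative to its centre. Hence both unions are disjoint unions and have $C^\infty$ boundary. Each closure consists of balls joined by handles according to a tree, so it is diffeomorphic to a closed ball.

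For $\xi\in\R^d$ and $z=e^{-\ri\xi_1}$ we get
\[
\widehat{\one_\Omega}(\xi)=R(z)\sum_{i=0}^3W_i(z)\widehat{\one_{N_i}}(\xi),\qquad\widehat{\one_{\Omega'}}(\xi)=\widetilde R(z)\sum_{i=0}^3W_i(z)\widehat{\one_{N_i}}(\xi).
\]
The two moduli are therefore equal.

\textbf{Step 4: The domains are not congruent.}
Since the tubes are thin, the only balls of radius $1/4$ in either domain are the $25$ used above. An isometry from $\Omega$ to $\Omega'$ must therefore map $A_0e_1$ onto $A_0'e_1$. As $A_0\ne A_0'$, it sends $x_1$ to $33-x_1$, and it preserves the distance to the axis. Now $\Omega$ has a point with $x_1=3/2$ at distance $2$ from the axis. But $\Omega'$ has no such point with $x_1=63/2$, since its last upper arch ends at $30$.
\end{proof}

\section{General position: sufficient conditions for Fourier phase retrieval}\label{sec:generic}

Measures with finite support in a finitely generated subgroup of $\R^d$ form a ring of Laurent polynomials under convolution. For a linear form $\ell$ on $\R^d$, the \emph{top part} of such a measure is its restriction to the atoms where $\ell$ is largest. The ring has no zero divisors, so the top part of a convolution is the convolution of the top parts.

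\begin{proof}[Proof of Theorem \ref{thm:generic}]
Under either hypothesis, $T(\theta)=\{p_1,\dots,p_N\}$ has no two parallel chords, so it is admissible. Let $\mu=\sum_jc_j\delta_{p_j}$ with all $c_j\neq0$, and suppose that $\mu=\alpha*\beta$ with $\alpha,\beta$ finitely supported. We must show that $\alpha$ or $\beta$ has only one atom.

\textbf{Step 1: Case (b).}
Let $p_1$ be the distinguished point, and translate so that $p_2=0$. Then $p_1$ is not in the $\Q$-span of $p_2,\dots,p_N$. Take a basis of that span, add $p_1$, and extend to a basis of the $\Q$-span of all atoms of $\mu,\alpha,\beta$. After dividing this basis by a suitable integer $k$, all three measures become Laurent polynomials, and
\[
\mu=c_1Y^k+Q(X).
\]
Here $Y$ corresponds to $p_1/k$, and $Q$ represents $\sum_{j\ge2}c_j\delta_{p_j}$.

No three points are collinear, so some linear form attains its maximum over $p_2,\dots,p_N$ at exactly two of them. The corresponding top part of $Q$ is a binomial, which is square-free and not a unit. Some prime factor of $Q$ therefore has a top part that is not a unit, and this factor divides $Q$ only once. By Eisenstein's criterion, $\mu$ is irreducible. So $\alpha$ or $\beta$ is a monomial.

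\textbf{Step 2: Case (a).}
For $N=3$, Step 1 applies. In general let $\Pi,\Pi_\alpha,\Pi_\beta$ be the convex hulls of the three supports. Then $\Pi=\Pi_\alpha+\Pi_\beta$. Each face $J$ of $\Pi$ is uniquely a sum $J_\alpha+J_\beta$ of faces, and $\mu|_J=\alpha|_{J_\alpha}*\beta|_{J_\beta}$.

Every two-dimensional face $J$ is a triangle carrying exactly three atoms. By the case $N=3$, exactly one of $J_\alpha,J_\beta$ is a point, and the same alternative holds for the edges of $J$. Any two such faces of a polytope are joined by a chain in which consecutive faces share an edge. So we may assume that $J_\beta$ is a point for every edge $J$. Adjacent vertices of $\Pi$ then have the same summand in $\Pi_\beta$, and hence all vertices do. Every vertex of $\Pi_\beta$ occurs as such a summand, so $\Pi_\beta$ is a point.

\textbf{Step 3: Openness and density.}
Let $\Omega\in\cD_d$ be non-convex. We first find a regular direction with $N\ge3$. If $\partial\Omega$ is disconnected, every regular direction has $N\ge4$. If it is connected, we use the theorem of Chern and Lashof \cite{CL}, due to Fenchel for curves: a closed connected hypersurface on which almost every height function has exactly two critical points bounds a convex body.

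Fix such a direction $\theta$. Apply a diffeomorphism close to the identity that is a translation by a small vector $v_j$ near each $p_j$. No new critical points of the height function appear, so the new tangency points are the $p_j+v_j$. For $d\ge3$, generic $v_j$ give (a), and (a) persists under small perturbations of $\Omega$.

For $d=2$, generic $v_j$ give a set with no two parallel chords. Write $\theta(t)=(\cos t,\sin t)$, with $\theta=\theta(t_0)$, and put $h_j(t)=\theta(t)\cdot p_j(\theta(t))$. The boundary near $p_j$ is the curve $h_j\theta+h_j'\theta'$. Adding to $h_j$ a small smooth function supported near $t_0$ is therefore a small perturbation of $\Omega$. In this way we can make the Wronskian of
\[
h_2-h_1,\ \dots,\ h_N-h_1
\]
non-zero at $t_0$. This property and the absence of parallel chords both persist under small perturbations of $\Omega$ and $t_0$.

On an interval where the Wronskian does not vanish, every non-trivial linear combination of these functions has isolated zeros. So for all but countably many $t$ near $t_0$, the numbers $\theta(t)\cdot(p_j-p_1)$, $j\ge2$, are linearly independent over $\Q$. For such $t$, condition (b) holds.
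\end{proof}

Definition \ref{def:tan} also covers symmetric sets, for which (a) and (b) fail.

\begin{example}
Let $\Omega\subset\R^3$ be a solid torus of revolution about the vertical axis, with radii $R>r$. Let $e$ be the unit vector along the horizontal projection of $\theta$, and assume that $s=\theta\cdot e$ lies in $(0,1)$ and differs from $r/R$. Then $\theta$ is regular, and $T(\theta)=\{\pm Re\pm r\theta\}$ is the vertex set of a parallelogram. We have $|\kappa|=s/(r(R+rs))$ at one pair of opposite vertices and $|\kappa|=s/(r(R-rs))$ at the other. As in Step 1 above, the measures in Definition \ref{def:tan} take the form
\[
(c_1+c_2X^k)+Y^k(c_3+c_4X^k),\qquad|c_1|=|c_4|\ne|c_2|=|c_3|.
\]
The two binomials in $X$ are square-free and coprime, so Eisenstein's criterion applies. Hence the solid torus is uniquely determined among all measurable sets.
\end{example}

\end{document}
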